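# The computational price of a missing eigengap in sparse factor regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse factor regression explains many responses through $r$ latent factors, each built from at most $s$ predictors. Sequential methods need the design to be regular only on the scale of one factor, but they rely on well separated eigenvalues. We determine what is needed when this separation is dropped. The regularity of a fixed design is measured by the order $k$ of a restricted eigenvalue condition relative to the factor space. Statistically, $k=s$ is enough. We give a semidefinite program that is consistent once $k\gg s\sqrt r$, with no eigengap, no orthogonality constraint and no knowledge of the noise covariance. Our main result is that the exponent of $r$ is optimal. Under the exponential time hypothesis, for $s=r^\alpha$ with $\alpha>1/2$, no polynomial-time method improves on the zero estimator by a constant factor when $k=sr^{1/2-\epsilon}$, even with orthogonal factors and no noise. This sharp statistical–computational gap rests on a worst-case hypothesis about satisfiability, and uses no conjecture about planted problems. The same construction shows that the square-root bottleneck in certifying restricted eigenvalues is unavoidable.

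## 1 Introduction

In large association studies, thousands of outcomes are often driven by a moderate number of latent factors, and each factor by a few predictors. Different factors may use different predictors, so the total number of relevant predictors can exceed the sample size even though every factor is simple. It is important to know when such a model can be fitted efficiently.

Existing methods place two different demands on the design. Those that penalize the whole coefficient matrix work with its nonzero rows, and their efficient versions need the design to be regular on sets of about $rs$ predictors (Bunea et al., 2012; Ma et al., 2020). Those based on a sparse singular value decomposition work with the layers (Mishra et al., 2017; Uematsu et al., 2019). The SESS method of Zheng et al. (2020) extracts the principal components of the responses and runs one scaled Lasso on each. As its authors emphasize, it needs regularity only on sets of about $s$ predictors.

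This saving of a factor $r$ depends on their Condition 1, which separates consecutive eigenvalues by a constant. A growing number of factors of comparable strength cannot satisfy that condition. Without it the principal components are mixtures of the factors, and a mixture need not be sparse. Sharan et al. (2019) showed that random sparse factors remain identifiable under specially designed sparse measurements, but did not give an efficient algorithm for finding them in general. Dasarathy et al. (2013) recovered sparse Gram matrices from sketches of the same kind. To our knowledge, it has not been determined how much of the saving survives for a general fixed design.

We show that a factor $\sqrt r$ survives, and no larger power of $r$. First, we give a design condition whose order need only be $s$ when computation is unrestricted. Second, we replace the separate regressions of SESS by one convex program, and prove it consistent when the order is much larger than $s\sqrt r$. Third, we prove that order $sr^{1/2-\epsilon}$ is insufficient for every polynomial-time method, unless the exponential time hypothesis fails. The hard instances satisfy all the conditions of Zheng et al. (2020) on the design and the coefficients, except the eigengap.

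Sharp computational lower bounds in statistics usually rest on planted clique or its relatives (Berthet and Rigollet, 2013; Wang et al., 2016; Brennan and Bresler, 2020; Tang et al., 2026). Zhang et al. (2014) used a worst-case assumption for sparse regression, but their gap comes from a vanishing restricted eigenvalue. Ours occurs with restricted eigenvalue $1/2$, on designs where every univariate $s$-sparse regression is easy. The reduction is elementary and does not use the PCP theorem.

Section 2 describes the model and the estimator. Section 3 states the theoretical results, and Section 4 discusses their limits. The proofs are in the Supplementary Material.

## 2 Joint sparse factor regression

### 2.1 Model setting

We observe
$$Y=XC^*+E,\tag{1}$$
where $Y$ is $n\times q$ and $X$ is a fixed $n\times p$ design whose columns have length $\sqrt n$. Put $A=X/\sqrt n$. We assume that
$$C^*=\sum_{l=1}^r u_lv_l^T=UV^T,\qquad \|u_l\|_0\le s,\qquad \|Au_l\|_2=1,\tag{2}$$
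and that $AC^*$ has rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The *factor space* is $\mathcal U=\mathrm{span}(u_1,\dots,u_r)$. The rank is taken as known.

Zheng et al. (2020) require in addition that the factors $Au_l$ be mutually orthogonal, and likewise the loadings $v_l$. We call this the *orthogonal model*. Their eigengap condition concerns the numbers $\sigma_l^2/q$. Our algorithm works in the general model (2), and our lower bound holds in the orthogonal model.

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral norm, the Frobenius norm and the sum of absolute entries. The letter $K$ denotes absolute constants that may change from line to line.

### 2.2 Estimation by semidefinite programming

Let $\widehat Z\in\mathbb R^{n\times r}$ contain the leading $r$ orthonormal eigenvectors of $YY^T$, and let $P=I-\widehat Z\widehat Z^T$. Without an eigengap, the matrix $W$ that reproduces $\widehat Z$ from $A$ is an unknown mixture of the columns of $U$. However, $WW^T$ is still dominated by a multiple of $UU^T$, which has small $L_1$-norm. This suggests the program
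$$\begin{aligned}(\widehat W,\widehat\Pi)\in\arg\min_{W,\Pi}\ &\ \mathrm{tr}(PA\Pi A^T)+k^{-1}\|\Pi\|_1\\ \text{subject to}\ &\ \Pi\succeq WW^T,\quad \widehat Z^TAW=I_r,\quad \mathrm{tr}(A\Pi A^T)\le 2r/\rho,\end{aligned}\tag{3}$$
and the estimator
$$\widehat C=n^{-1/2}\,\widehat W\widehat Z^TY.\tag{4}$$

The constants $k$ and $\rho$ are those of Conditions 1 and 2 below. Neither depends on the noise, and $\rho=1$ in the orthogonal model. By the Schur complement, (3) is a semidefinite program of polynomial size. The lifted $L_1$ penalty comes from sparse principal component analysis (d'Aspremont et al., 2007), and is related to the variational Gram functions of Jalali et al. (2017).

## 3 Theoretical properties

We begin with the conditions and their interpretation.

**Condition 1.** For an integer $k\ge1$ and a constant $\kappa>0$,
$$\|A(w+h)\|_2\ge\kappa\|w+h\|_2\quad\text{for all } w\in\mathcal U \text{ and all } h \text{ with } \|h\|_0\le k.$$

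**Condition 2.** The smallest eigenvalue of the factor correlation matrix $U^TA^TAU$ is at least a constant $\rho>0$.

**Condition 3.** The rows of $E$ are independent $N(0,\Sigma)$ vectors with $\|\Sigma\|_2$ bounded. The numbers $\sigma_l^2/q$ are bounded above and away from zero.

Condition 1 is a restricted eigenvalue condition of order $k$ that includes the factor space. For well conditioned Gaussian designs with $n$ larger than a constant multiple of $r$, the usual union bound over subspaces gives it with $k\asymp n/\log p$.

When $k/s\to\infty$, Condition 1 implies the cone invertibility condition of Zheng et al. (2020). Indeed, on their cone $\|h\|_1\le(1+\xi)\sqrt s\|h\|_2$, so Lemma 1 below gives $\|A^TAh\|_\infty\|h\|_1\ge\|Ah\|_2^2\ge\kappa^2\|h\|_2^2/2$.

Some reference to $\mathcal U$ is necessary once eigenvalues may coincide. Let $H$ be an $r\times r$ Hadamard matrix, $A=(I,H/\sqrt r)$ and $Y=rI$. The design has coherence $r^{-1/2}$, yet either half of the predictors explains $Y$ exactly in the orthogonal model with $s=1$. Condition 1 excludes this ambiguity at order $s$.

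**Proposition 1 (Estimation with unrestricted computation).** *Suppose that the loadings are orthogonal and Condition 1 holds with $k=s$. Let $\widetilde C$ minimize $\|Y-XC\|_2$ over all sums of $r$ layers with $s$-sparse left vectors and orthonormal right vectors. Then*
$$\|\widetilde C-C^*\|_F^2\le\frac{8r\|E\|_2^2}{\kappa^2n}.$$

In particular, recovery is exact when $E=0$. The next theorem shows what a polynomial-time method achieves.

**Theorem 1 (Consistency without an eigengap).** *Suppose that Conditions 1 and 2 hold and that $\eta=\|E\|_2/(\sqrt n\sigma_r)\le1/4$. Then the estimator (4) satisfies*
$$\frac{\|\widehat C-C^*\|_F^2}{r\sigma_1^2}\le\frac{K\sqrt r}{\rho\kappa^2}\Big(\frac{s}{\kappa^2k}+\eta^2\Big).$$
*Under Conditions 1–3, for sufficiently large $n$ and $q$, with probability at least $1-e^{-n/2}$,*
$$\frac1{rq}\|\widehat C-C^*\|_F^2=O\Big\{\sqrt r\Big(\frac sk+\frac1n+\frac1q\Big)\Big\}.$$

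Since $r\le\min(n,q)$, the last two terms vanish as $n,q\to\infty$. The estimator is therefore consistent whenever $k\gg s\sqrt r$. The supports may overlap arbitrarily, and the factors and loadings may be correlated.

For comparison, the squared error bound per layer in Theorem 1 of Zheng et al. (2020) is of order $s(n^{-1}+q^{-1})/d_\lambda^2$, where $d_\lambda$ is the smallest eigengap. Under Condition 3, $d_\lambda$ is at most of order $1/r$ and may be zero.

We now turn to the lower bound. We use the randomized *exponential time hypothesis* (ETH) of Impagliazzo and Paturi (2001): for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ variables in time $O(2^{cm})$. An estimator runs in polynomial time if its running time is polynomial in $n$, $p$ and $q$. It may read its real inputs to any precision that this time allows.

**Theorem 2 (Optimality of the order $s\sqrt r$).** *Assume ETH, and fix $\alpha>1/2$ and $0<\epsilon<1/2$. Put $s=\lfloor r^\alpha\rfloor$ and $k=\lfloor sr^{1/2-\epsilon}\rfloor$. Let $\mathcal P_r$ be the set of pairs $(X,C^*)$ satisfying (2) and the following.*

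*(a) The $u_l$ have disjoint supports, $1/K\le\|u_l\|_2\le2$, $U^TA^TAU=I_r$, $q=r$ and $V^TV=qI_r$.*

*(b) Condition 1 holds at order $k$ with $\kappa=1/2$.*

*(c) $\log p\le r^\epsilon$ and $n\le r+Kk\log p$.*

*Then no randomized polynomial-time algorithm, given $X$ and $Y=XC^*$, returns with probability at least $1/2$ a matrix satisfying*
$$\|\widehat C-C^*\|_F\le(1-\epsilon)\|C^*\|_F\tag{5}$$
*for all sufficiently large $r$ and all $(X,C^*)\in\mathcal P_r$.*

The conclusion also covers noisy data, since an algorithm can add the noise itself. On the same instances, Proposition 1 recovers $C^*$ exactly. If the loadings were given distinct lengths, the principal components would be the factors, and $r$ univariate $L_1$ regressions would also recover $C^*$ exactly. The difficulty is thus caused only by the ties, and it is purely computational. In the orthogonal model the required order is as follows.

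| | Separated eigenvalues | No eigengap |
|---|---|---|
| Unrestricted computation | $s$ | $s$ |
| Polynomial time | of order $s$ | $sr^{1/2\pm o(1)}$ |

The construction also determines how well a design condition can be checked.

**Corollary 1 (Certifying a restricted eigenvalue).** *Assume ETH and fix $\epsilon\in(0,1)$. No randomized polynomial-time algorithm, given $s$ and a matrix $A$ with unit columns, distinguishes the following two cases:*

*(i) $Ah=0$ for some nonzero $h$ with $\|h\|_0\le s$;*

*(ii) $\|Ah\|_2\ge\|h\|_2/2$ for every $h$ with $\|h\|_0\le s^{2-\epsilon}$.*

The exponent 2 is sharp. If (ii) holds at order $5s^2$, Lemma 1 shows that each linear program $\min\{\|h\|_1:Ah=0,\ h_j=1\}$ has value larger than $s$. In case (i), one of them has value at most $s$. This is the test of Juditsky and Nemirovski (2011). Exact verification of such conditions is NP-hard (Dobriban and Fan, 2016), as is certification of restricted isometry within certain constant factors (Weed, 2018). As far as we know, hardness at the quadratic scale had been derived only from average-case conjectures (Wang et al., 2016).

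The proof of Theorem 2 borrows several ideas. Consistency of marginals is expressed by linear equations, as in Arora et al. (1997). The transitivity argument is that of the plane test of Raz and Safra (1997), used with subexponential alphabets in the spirit of Dinur and Manurangsi (2018). Lemma 3 adapts the interpolation argument of Kalev and Ta-Shma (2022), and the ordering of collisions by magnitude is from Berinde et al. (2008). To obtain exactly orthogonal factors without knowing them, we combine the codes of Gabidulin (1985) with a bent function (Rothaus, 1976).

## 4 Discussion

For fixed designs, the eigengap in sparse factor regression is a computational resource, worth a factor $\sqrt r$ in the order of the design condition. Several limits of the results should be kept in mind.

The hard designs have superpolynomially many predictors, as Zheng et al. (2020) allow. Their largest sparse eigenvalues are also unbounded, which neither their conditions nor ours forbid. We do not know whether Theorem 2 holds with polynomial $p$ or under a two-sided isometry condition. The two theorems match for $s=r^\alpha$ with $\alpha>1/2$, and we make no claim of optimality at larger ranks.

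The term $s\sqrt r/k$ in Theorem 1 remains when the noise vanishes, so exact recovery at this order for general fixed designs is open. Finally, this study is theoretical, and we have not evaluated (3) numerically.

---

# Supplementary Material

Here $\|\cdot\|$ denotes the Euclidean norm of a vector. The four lemmas are stated and proved at the end.

## Proof of Proposition 1

The matrix $C^*$ is feasible, so $\|A(\widetilde C-C^*)\|_2\le2\|E\|_2/\sqrt n$. This difference has rank at most $2r$, and hence $\|A(\widetilde C-C^*)\|_F^2\le8r\|E\|_2^2/n$.

Complete the right vectors of $\widetilde C$ to an orthonormal basis of $\mathbb R^q$. For every basis vector $v$, the vector $\widetilde Cv$ is $s$-sparse and $C^*v\in\mathcal U$. Condition 1 gives $\kappa\|(\widetilde C-C^*)v\|\le\|A(\widetilde C-C^*)v\|$. Squaring and summing over the basis proves the claim. ∎

## Proof of Theorem 1

*Step 1. Finding a feasible point.* We have $\|PY\|_2\le\|E\|_2$, because $XC^*$ has rank $r$. Thus $\|PAC^*\|_2\le2\eta\sigma_r$, and every $x\in A\mathcal U$ satisfies
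$$\|Px\|\le2\eta\|x\|,\qquad\|\widehat Z^Tx\|^2\ge\tfrac34\|x\|^2.\tag{A.1}$$
The squared singular values of $\widehat Z^TAU$ are therefore at least $3\rho/4$. Define
$$W^*=U(\widehat Z^TAU)^{-1},\qquad\Pi^*=2UU^T/\rho.$$
This pair is feasible in (3). Condition 1 gives $\|u_l\|\le1/\kappa$, so $\|UU^T\|_1\le\sum_l\|u_l\|_1^2\le rs/\kappa^2$. Comparing objective values yields
$$\mathrm{tr}(PA\widehat\Pi A^T)+\frac{\|\widehat\Pi\|_1}{k}\le\frac{2r}{\rho}\Big(4\eta^2+\frac s{\kappa^2k}\Big).\tag{A.2}$$

*Step 2. Bounding $\|\widehat W-W^*\|_F$.* Let $\Phi=I-W^*\widehat Z^TA$ and $L=A\Phi$. Since $\Phi h\in h+\mathcal U$, Lemma 1 gives
$$\kappa\|\Phi h\|\le\|Lh\|+\|h\|_1/\sqrt k\quad\text{for all }h.$$
Next, $\widehat Z^TL=0$, so $L=PA-PAW^*\widehat Z^TA$. By (A.1), $\|AW^*\|_2^2\le4/3$ and $\|PAW^*\|_2\le3\eta$. The trace constraint in (3) now implies
$$\mathrm{tr}(L\widehat\Pi L^T)\le2\,\mathrm{tr}(PA\widehat\Pi A^T)+36r\eta^2/\rho.$$
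The matrix $\Phi\widehat W=\widehat W-W^*$ has rank at most $r$, and $\Phi\widehat W\widehat W^T\Phi^T\preceq\Phi\widehat\Pi\Phi^T$. Lemma 2 and (A.2) give
$$\|\widehat W-W^*\|_F^2\le\sqrt r\,\|\Phi\widehat\Pi\Phi^T\|_F\le\frac{Kr^{3/2}}{\rho\kappa^2}\Big(\eta^2+\frac s{\kappa^2k}\Big).$$

*Step 3. Bounding $\|\widehat C-C^*\|_F$.* Since $C^*=W^*\widehat Z^TAC^*$,
$$\sqrt n(\widehat C-C^*)=(\widehat W-W^*)\widehat Z^TY+W^*\widehat Z^TE.$$
We have $\|Y\|_2\le5\sqrt n\sigma_1/4$, $\|W^*\|_F^2\le4r/(3\kappa^2)$ and $\rho\le1$. These give the first assertion.

Under Condition 3, the standard Gaussian bound $\|E\|_2\le\|\Sigma\|_2^{1/2}(2\sqrt n+\sqrt q)$ holds with probability at least $1-e^{-n/2}$. On this event $\eta^2=O(n^{-1}+q^{-1})$, and the second assertion follows. ∎

## Proof of Theorem 2

Calabro et al. (2008) proved that, under ETH, 3-SAT has no randomized $2^{o(m)}$-time algorithm even for formulas with at most one satisfying assignment. Let $\varphi$ be such a formula, with $m$ variables and no repeated clauses. We construct a regression problem of size $2^{o(m)}$ in which (5) reveals the satisfying assignment. Throughout, $m$ is sufficiently large, and asymptotic notation may depend on $\alpha$ and $\epsilon$.

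*Step 1. Encoding the assignments.* Let $\delta=\min(\epsilon,2\alpha-1)/20$, and let $t$ be the least even integer with $2^t\ge m^{1/\delta}$. Put
$$N=2^t,\qquad r=N^2,\qquad d=\lceil\delta t\rceil,\qquad k_0=\big\lfloor N^2/(2^dm^{20})\big\rfloor.$$
Let $\mathbb F$ be the field with $N^4$ elements and $\gamma$ a generator of its multiplicative group. Let $D$ be the least multiple of $d$ with $4t\binom{D+2}3\ge m$, so that $tD^3=O(m)$.

By a *form* we mean a symmetric trilinear form $g$ on $\mathbb F^D$. It is freely specified by its $\binom{D+2}3$ entries $g(e_i,e_j,e_l)$ with $i\le j\le l$, each of which consists of $4t$ bits. After adding variables that are forced to zero by unit clauses, we identify assignments with forms. There are at most $m^4$ clauses.

We introduce $2N$ *blocks*, and attach a subspace $Z_i\subset\mathbb F^D$ to each block $i$.

* There are $N$ *check blocks*, indexed by $j=1,\dots,N$. The clauses are assigned to them cyclically, one to each block. Let $\nu(y)=(1,y,\dots,y^{D-1})$. The space $Z_j$ is spanned by $\nu(\gamma^j),\dots,\nu(\gamma^{j+3t-1})$ and by at most three standard basis vectors. These are the first arguments of the entries read by the clause of block $j$.
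* There are $N$ *output blocks*, indexed by $z\in\mathbb F_2^t$, which we embed additively in $\mathbb F$. The space $Z_z$ is spanned by the columns of the $D\times(D/d)$ matrix $M_z=I_{D/d}\otimes(z,z^2,z^4,\dots,z^{2^{d-1}})^T$. The map $z\mapsto M_z$ is $\mathbb F_2$-linear.

A *label* of block $i$ is the restriction of a form to $Z_i\times\mathbb F^D\times\mathbb F^D$. In a check block we keep only the labels that satisfy its clause. Labels of different blocks are regarded as distinct. A check block has at most $|\mathbb F|^{(3t+3)D^2}$ labels, and an output block at most $|\mathbb F|^{D^3/d}$. Since $d\ge\log_2m$, all labels can be listed in time $2^{O(m/\log m)}$.

For a label $a$ of block $i$, let $g_a$ be any form extending it, and let $\pi_j(a)$ be its restriction to $Z_i\times Z_j\times\mathbb F^D$. Labels $a$ and $b$ of distinct blocks $i$ and $j$ *agree* if $g_a=g_b$ on this set. Labels of the same block agree if they are equal. We need four facts.

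**(P1)** A nonzero linear functional on $\mathbb F^D$ vanishes on $Z_j$ for fewer than $D$ check blocks, and on $Z_z$ for fewer than $2^d$ output blocks.

This follows by counting the roots of a nonzero polynomial of degree less than $D$, or at most $2^{d-1}$, respectively.

**(P2)** If a label $a$ of block $i$ agrees with the restrictions of a form $g$ to $D$ check blocks, then $a$ is a restriction of $g$.

To see this, apply (P1) to $(g_a-g)(x,\cdot,y)$ for $x\in Z_i$ and $y\in\mathbb F^D$.

**(P3)** If labels $a$ and $b$ both agree with $D$ labels taken from distinct check blocks, then they agree with each other.

Indeed, let their blocks be $i$ and $j$. Take $x\in Z_i$, and take $y\in Z_j$ if $i\ne j$ and $y\in\mathbb F^D$ otherwise. By symmetry, $(g_a-g_b)(x,y,\cdot)$ vanishes on the subspaces of the $D$ check blocks. It is zero by (P1).

**(P4)** Pairwise agreeing labels from at least $D$ distinct check blocks are restrictions of a single form.

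To prove this, choose $D$ of the labels, with extensions $g_j$. The corresponding vectors $\nu_j=\nu(\gamma^j)$ form a basis. Define a trilinear map by $g(\nu_j,\cdot,\cdot)=g_j(\nu_j,\cdot,\cdot)$. It is symmetric in its last two arguments. Agreement gives $g(\nu_i,\nu_j,\cdot)=g(\nu_j,\nu_i,\cdot)$, so $g$ is a form. For any label $a$ of the family and any $x$ in its subspace, $g_a(x,\nu_j,\cdot)=g_j(x,\nu_j,\cdot)=g(x,\nu_j,\cdot)$ for all chosen $j$. Hence $a$ is a restriction of $g$.

*Step 2. Expressing consistency by linear equations.* Let $h$ be a real vector indexed by the labels, and let $h_i$ be its part in block $i$. Let $\pi_jh_i$ be the vector obtained by summing the entries of $h_i$ over each fiber of $\pi_j$. By symmetry of the forms, $\pi_jh_i$ and $\pi_ih_j$ have a common index set. Define a matrix $R$ by
$$Rh=N^{-1/2}\big(\pi_jh_i-\pi_ih_j\big)_{\{i,j\}},$$
where $\{i,j\}$ runs over the pairs of distinct blocks that include a check block. Each column of $R$ has squared length at most 2.

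If $\varphi$ is satisfied by $g^*$, call its $2N$ restrictions the *true* labels, and let $u_0$ be their indicator vector. Otherwise there are no true labels and $u_0=0$. In both cases $Ru_0=0$. Lemma 4 states that every $k_0$-sparse $h$ can be written as $cu_0+h'$ with
$$\|h'\|_0\le5\|h\|_0,\qquad\|h'\|\le m^5\|Rh\|.\tag{A.3}$$
For the analysis in the remaining steps, suppose that $\varphi$ is satisfiable. The construction itself never uses $g^*$.

*Step 3. Producing orthogonal factors.* For a label $a$ of output block $z$, let $\bar a$ be the array $g_a(M_z\,\cdot,\cdot,\cdot)$. Distinct output labels give distinct pairs $(z,\bar a)$. Draw independent uniform $\mathbb F_2$-linear functionals $\lambda_1,\dots,\lambda_r$ on $\mathbb F_2^t\times\mathbb F^{D^3/d}$. Let $\beta(z)=z_1z_2+\dots+z_{t-1}z_t$. Define a matrix $T_0$ with $r$ rows to be zero on check labels, and on output labels set
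$$(T_0)_{x,a}=(-1)^{\beta(z)+\lambda_x(z,\bar a)}.$$

Along the true labels, $\lambda_x(z,\bar a)$ is an $\mathbb F_2$-linear function of $z$. The sum $(T_0u_0)_x$ therefore factors into $t/2$ sums of the type $\sum_{z_1,z_2}(-1)^{z_1z_2+c_1z_1+c_2z_2}=\pm2$. Thus *every entry of $T_0u_0$ equals $\pm\sqrt N$*.

Let $H_1,\dots,H_r$ be the columns of an $r\times r$ Hadamard matrix. Take $r$ copies of the label set and put
$$T=r^{-1/2}\big(\mathrm{diag}(H_1)T_0,\dots,\mathrm{diag}(H_r)T_0\big).$$
The vectors $o_l=T(e_l\otimes u_0)/\sqrt N$ form an orthonormal basis of $\mathbb R^r$. On $\mathcal U_1=\mathrm{span}_l(e_l\otimes u_0)$ we have $\|w\|=\sqrt2\|Tw\|$.

We next bound $T$ on sparse vectors. We use Lemma 3.8 of Rudelson and Vershynin (2008). For $r\le p_1$ vectors $\xi_x\in[-1,1]^{p_1}$ and independent random signs $\varepsilon_x$, it gives
$$\mathbb E\max_{|S|\le j}\Big\|\sum_x\varepsilon_x\xi_{x,S}\xi_{x,S}^T\Big\|_2\le K\sqrt j\,(\log p_1)^2\sqrt\Lambda,\qquad\Lambda=\max_{|S|\le j}\Big\|\sum_x\xi_{x,S}\xi_{x,S}^T\Big\|_2.$$
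Take $j=5k_0$, and let $\xi_x$ be the rows of $\sqrt r\,T$, so that $\log p_1\le m$. These rows are independent. Entries for distinct labels have expected product zero and the $H_l$ are orthogonal, so $\sum_x\mathbb E\xi_x\xi_x^T\preceq rI$. Symmetrization yields
$$\mathbb E\Lambda\le r+Km^2\sqrt{k_0\,\mathbb E\Lambda}.$$
Since $m^4k_0\le r$, it follows that $\mathbb E\Lambda\le Kr$. With probability at least $0.99$, therefore, $\|Th\|\le K\|h\|$ for all $5k_0$-sparse $h$.

Let $v=w+h$, with $w\in\mathcal U_1$ and $\|h\|_0\le k_0$. Applying (A.3) in each copy gives $v=w'+h'$, where $w'\in\mathcal U_1$, $\|h'\|_0\le5k_0$ and $\|h'\|\le m^5\|(I_r\otimes R)v\|$. Moreover,
$$\|w'\|=\sqrt2\|Tw'\|\le\sqrt2\|Tv\|+K\|h'\|.$$
Hence, for an absolute constant $K_0\ge1$, the matrix
$$A_1=K_0\begin{pmatrix}T\\ m^5(I_r\otimes R)\end{pmatrix}$$
satisfies $\|A_1v\|\ge\|v\|$ for all such $v$. Its columns have squared length at most $m^{11}$. By Lemma 1,
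$$\|w+h\|^2\le\|A_1(w+h)\|^2+m^{11}\|h\|_1^2/k_0\quad\text{for all }w\in\mathcal U_1\text{ and all }h.\tag{A.4}$$

*Step 4. Standardizing the design.* Let $\mu=\lfloor s/(2N)\rfloor$. Since $m\le N^\delta$ and $2^d\le2N^\delta$, the choice of $\delta$ gives
$$\mu\ge m^{12},\qquad \mu k_0/m^{12}\ge sN^{1-33\delta}/16\ge k.\tag{A.5}$$
Replace each coordinate by $\mu$ replicas. With $J=I\otimes\mathbf 1_\mu^T/\sqrt\mu$, so that $JJ^T=I$, define
$$A_2=\begin{pmatrix}A_1J\\ I-J^TJ\end{pmatrix},\qquad\mathcal U_2=J^T\mathcal U_1.$$
The columns of $A_2$ have length $1+o(1)$. The space $\mathcal U_2$ is spanned by the indicators of $r$ disjoint sets of size $2\mu N\le s$.

Let $v=w+h$, with $w\in\mathcal U_2$ and $\|h\|_0\le k$. On each of the $r$ sets, subtract a median from $h$ and add it to $w$, choosing the median zero whenever possible. This at most doubles the support of $h$. A mean and a median differ by at most a standard deviation, so the new $h$ also satisfies $\|h\|^2\le2\|v\|^2$. Thus $\|Jh\|_1^2\le4k\|v\|^2/\mu$, and (A.4) and (A.5) give
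$$\|v\|^2=\|Jv\|^2+\|(I-J^TJ)v\|^2\le\|A_2v\|^2+\frac4m\|v\|^2.$$

Let $p$ be the number of columns of $A_2$, and let $n'=\lceil Kk\log p\rceil$. Form $A_3$ by keeping the first $r$ rows of $A_2$ and multiplying the remaining rows on the left by a random matrix with $n'$ rows and independent entries $\pm1/\sqrt{n'}$. On a fixed subspace of dimension at most $k$, such a matrix changes all lengths by a factor in $[0.9,1.1]$, except with probability $2K^ke^{-n'/K}$ (Baraniuk et al., 2008, Lemma 5.1). The compressed rows annihilate $\mathcal U_2$, so it suffices to take a union bound over the supports of $h$. With probability at least $0.99$, we obtain $\|A_3v\|\ge0.85\|v\|$ for all $v$ as above, and all columns of $A_3$ have length in $[0.85,1.15]$.

Let $\Delta$ be the diagonal matrix of these lengths. With $n=r+n'$, set
$$A=A_3\Delta^{-1},\qquad X=\sqrt nA,\qquad u_l=\frac{\Delta J^T(e_l\otimes u_0)}{K_0\sqrt N},\qquad v_l=\sqrt r\,o_l.$$
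Then $Au_l$ is $o_l$ padded with zeros, and Condition 1 holds with $\kappa=1/2$. Also $\log p=O(m/\log m)\le r^\epsilon$. Hence $(X,C^*)\in\mathcal P_r$. Since $\sum_lo_lo_l^T=I_r$, the responses are
$$Y=XC^*=\sqrt{nr}\begin{pmatrix}I_r\\0\end{pmatrix},$$
which can be written down without knowing $g^*$. The entries of $X$ and $Y$ involve only rational operations and square roots, so they can be computed efficiently to any requested precision.

*Step 5. Recovering the assignment.* Suppose that $\widehat C$ satisfies (5). The cosine of the angle between $\widehat C$ and $C^*$ is then at least $c=\{1-(1-\epsilon)^2\}^{1/2}$.

For each label $a$, let $\psi_a$ be the Frobenius norm of the $r\mu$ rows of $\widehat C/\|\widehat C\|_F$ that belong to $a$, so that $\sum_a\psi_a^2=1$. The nonzero rows of $C^*$ are those of the $2N$ true labels, and their lengths are within a factor 2 of one another. Therefore
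$$\sum_{a\text{ true}}\psi_a\ge c\sqrt{N/2}.$$

List the labels with $\psi_a\ge c/(8\sqrt N)$. There are at most $64N/c^2$ of them. The true labels outside the list contribute at most $c\sqrt N/4$ to the last sum. By the Cauchy–Schwarz inequality, the list contains at least $c^2N/16$ true labels. In particular it contains $D$ true check labels or $2^d$ true output labels. By (P1), their subspaces span $\mathbb F^D$, so some $D$ or fewer of them determine $g^*$.

We try every subset of the list of size at most $D$. Whenever it determines a form, we test that form against $\varphi$. This takes time $2^{O(D\log N)}=2^{o(m)}$.

A polynomial-time estimator runs in time $2^{o(m)}$ on our input. The whole procedure therefore takes time $2^{o(m)}$, and finds the satisfying assignment with probability at least $0.49$ if there is one. It never accepts an unsatisfiable formula. Repeating it a constant number of times contradicts ETH. ∎

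## Proof of Corollary 1

Use Steps 1 and 2 above with a sufficiently small constant $\delta$. Apply Step 4 to $A_1=m^5R$, with $\mu=m^{12}$ and $k=k_0$, compressing all the rows. Put $s=2\mu N$.

If $\varphi$ is satisfiable, then $\Delta J^Tu_0$ is an $s$-sparse null vector. If it is not, (A.3) holds with $u_0=0$, and (A.4) holds with $\mathcal U_1=\{0\}$. Step 4 then gives case (ii) at order $k_0$, with probability at least $0.99$. Finally, $s\le2N^{1+12\delta}$ and $k_0\ge N^{2-22\delta}$, so $k_0\ge s^{2-\epsilon}$ for small $\delta$. A polynomial-time distinguisher would decide $\varphi$ in time $2^{o(m)}$. ∎

## Lemmas and their proofs

The first lemma is Maurey's sampling argument, as used in the transfer principle of Oliveira (2016).

**Lemma 1.** *Let the columns of a matrix $A$ have squared length at most $b$, and let $A$ satisfy the inequality of Condition 1 for a subspace $\mathcal U$. Then, for all $w\in\mathcal U$ and all $h$,*
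$$\kappa^2\|w+h\|^2\le\|A(w+h)\|^2+b\|h\|_1^2/k.$$

*Proof.* Assume $h\ne0$. Let $\tilde h$ be the average of $k$ independent vectors, each equal to $\|h\|_1\mathrm{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Then $\tilde h$ is $k$-sparse and has mean $h$. Hence
$$\kappa^2\|w+h\|^2\le\kappa^2\,\mathbb E\|w+\tilde h\|^2\le\mathbb E\|A(w+\tilde h)\|^2\le\|A(w+h)\|^2+b\|h\|_1^2/k.\qquad∎$$

**Lemma 2.** *Suppose that $\kappa\|\Phi h\|\le\|Lh\|+\|h\|_1/\sqrt k$ for all $h$. Then every $\Pi\succeq0$ satisfies*
$$\kappa^2\|\Phi\Pi\Phi^T\|_F\le3\big\{\mathrm{tr}(L\Pi L^T)+\|\Pi\|_1/k\big\}.$$

*Proof.* Let $M$ be a matrix with rows $M_j$, and let $\xi$ be a standard Gaussian vector. Apply the hypothesis to $h=M\xi$ and take $L^2$ norms. By Minkowski's inequality,
$$\kappa\|\Phi M\|_F\le\|LM\|_F+k^{-1/2}\sum_j\|M_j\|.$$
Use this for $M=\Pi\Phi^T$ and for $M=\Pi L^T$, and apply the hypothesis to each column $\Pi_j$. Together these give
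$$\kappa^2\|\Phi\Pi\Phi^T\|_F\le\|L\Pi L^T\|_F+\frac2{\sqrt k}\sum_j\|L\Pi_j\|+\frac{\|\Pi\|_1}k.$$
For any sign vector $x$ and any $y$, we have $(x^T\Pi y)^2\le(x^T\Pi x)(y^T\Pi y)\le\|\Pi\|_1\,y^T\Pi y$. Consequently
$$\sum_j\|L\Pi_j\|=\sqrt{\pi/2}\;\mathbb E\|\Pi L^T\xi\|_1\le\big\{(\pi/2)\|\Pi\|_1\,\mathrm{tr}(L\Pi L^T)\big\}^{1/2}.$$
The result follows from $\|L\Pi L^T\|_F\le\mathrm{tr}(L\Pi L^T)$ and the arithmetic–geometric mean inequality. ∎

The last two lemmas use the notation of Steps 1 and 2 in the proof of Theorem 2.

**Lemma 3.** *Every set $S$ of at most $N^2$ labels of one block satisfies*
$$\sum_{j\text{ check}}\big(|S|-|\pi_j(S)|\big)\le m|S|.$$

*Proof.* We show that a nonempty $S$ has a member that shares its image under $\pi_j$ with another member for at most $m$ values of $j$. Removing such members one at a time proves the lemma.

Let the block be $i$. A label $a$ is determined by the finite vector of polynomials $y\mapsto g_a(x,\nu(y),x')$, where $x$ and $x'$ run over bases of $Z_i$ and $\mathbb F^D$. A random linear combination of the components identifies two given labels with probability at most $1/|\mathbb F|=N^{-4}$. So some combination gives distinct scalar polynomials $f_a$, $a\in S$, of degree less than $D$. If $\pi_j(a)=\pi_j(b)$, then $f_a$ and $f_b$ coincide at $\gamma^j,\dots,\gamma^{j+3t-1}$.

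For a multilinear polynomial $Q$ in variables $x_0,\dots,x_{3t-1}$, put
$$Q[f](y)=Q\big(f(y),f(\gamma y),\dots,f(\gamma^{3t-1}y)\big).$$
This polynomial has degree less than $3tD$. Requiring $Q[f_a]\equiv0$ for all $a\in S$ imposes at most $3tDN^2<2^{3t}$ linear constraints on $Q$. There is therefore a nonzero solution. Choose one of least total degree, and note that it is not constant.

Write $Q=x_eQ_1+Q_0$, where $x_e$ is the last variable that occurs and $Q_0,Q_1$ involve only earlier variables. By minimality, $Q_1[f_a]\not\equiv0$ for some $a\in S$. For all but at most $3tD^2\le m$ values of $j$, none of $\gamma^j,\dots,\gamma^{j+D-1}$ is a root of $Q_1[f_a]$.

Fix such a $j$, and suppose that $\pi_j(b)=\pi_j(a)$ for some $b\in S$. Both $f_a$ and $f_b$ satisfy the recurrence
$$f(\gamma^ey)\,Q_1[f](y)=-Q_0[f](y),$$
and they have the same values at $\gamma^j,\dots,\gamma^{j+e-1}$. Taking $y=\gamma^j,\dots,\gamma^{j+D-1}$ in turn shows that they coincide at $D$ distinct points. Hence $b=a$. ∎

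**Lemma 4.** *For every $h$ with $\|h\|_0\le k_0$, there is a real number $c$ such that $h'=h-cu_0$ satisfies (A.3).*

*Proof.* If there are true labels, let $c$ be a median of $h$ over the $N$ true check labels, choosing zero whenever possible. Otherwise let $c=0$. If $c\ne0$, then $\|h\|_0\ge N/2$, so in all cases $\|h'\|_0\le5\|h\|_0$. Since $Rh'=Rh$, we rename $h'$ as $h$.

Write $h_{\rm c}$ and $h_{\rm o}$ for its parts on the check and output blocks. Put
$$k'=5k_0,\qquad\phi=m^{-4}/20,\qquad\zeta=m\sqrt{k'}.$$
Since $N\ge m^{40}$, we have
$$\zeta+\sqrt{DN}=o(\phi^2N),\qquad Dk'\le\phi N^2,\qquad2^dk'\le N^2.\tag{A.6}$$

*Step 1. Removing collisions within a block.* Order the support of each $h_i$ by decreasing magnitude. For a check block $j\ne i$, call a label of this support a *leader at $j$* if no earlier label has the same image under $\pi_j$. Let $\theta_a$ be the number of such $j$ at which $a$ is not a leader.

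By Lemma 3, the sum of $\theta_a$ over any initial segment is at most $m$ times its length. Summation by parts gives
$$\sum_{a\text{ in block }i}\theta_a|h_a|\le m\|h_i\|_1.\tag{A.7}$$

Define $\tilde\pi_jh_i$ like $\pi_jh_i$, but using only the leaders at $j$. Let $x=(\pi_jh_i-\pi_ih_j)$ over the pairs of check blocks, and let $\tilde x$ be its counterpart with $\tilde\pi$. Then $\|x-\tilde x\|_1\le m\|h_{\rm c}\|_1$ and $\|\tilde x\|_\infty\le2\|h_{\rm c}\|_\infty$. Hence
$$\|x\|^2\ge\|\tilde x\|^2-4\zeta\|h_{\rm c}\|^2.$$

Form a graph on the support of $h_{\rm c}$, with adjacency matrix $G$. Labels of distinct blocks are adjacent if they agree and each is a leader at the block of the other. Every vertex has at most one neighbor in each block. Expanding the square gives
$$\|\tilde x\|^2=\sum_{a\text{ check}}(N-1-\theta_a)h_a^2-h_{\rm c}^TGh_{\rm c}.$$
Using (A.7) once more, we obtain
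$$N\|Rh\|^2\ge(N-1-5\zeta)\|h_{\rm c}\|^2-h_{\rm c}^TGh_{\rm c}.\tag{A.8}$$

*Step 2. Excluding dense sets of false labels.* Call a label *false* if it is not true. We claim that every nonempty set $S$ of false vertices induces a subgraph of average degree at most $(1-\phi)N$.

Suppose otherwise. By convexity, there are at least $(1-\phi)^2N^2|S|$ triples $(a,b,b')$ in $S$ with $b$ and $b'$ adjacent to $a$. By (P3), two labels that disagree have fewer than $D$ common neighbors. So at most $D|S|^2\le\phi N^2|S|$ of the triples have $b$ and $b'$ in disagreement. Some neighborhood therefore contains at least $(1-3\phi)N^2$ agreeing ordered pairs. It has at most $N$ members, all from distinct blocks.

Let $yN$ be the number of its members that agree with at least $2N/3$ members. Then $1-3\phi\le y+2(1-y)/3$, so $y\ge1-9\phi$. For any two of these labels, at least $N/3\ge D$ members agree with both. They therefore agree with each other by (P3), and by (P4) they are all restrictions of one form $g$.

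Every clause is assigned to at least $\lfloor N/m^4\rfloor>9\phi N$ blocks, so $g$ satisfies every clause. Since $\varphi$ has at most one satisfying assignment, these labels are true. This contradiction proves the claim.

*Step 3. Bounding $\|h_{\rm c}\|$.* Write $h_{\rm c}=f^*+f$, with $f^*$ supported on the true labels and $f$ on the false ones. Let $\Gamma=\sum\min(f_a^2,f_b^2)$, summed over ordered adjacent pairs of false labels. Applying Step 2 to the upper level sets of $f^2$ gives $\Gamma\le(1-\phi)N\|f\|^2$. The corresponding sum of maxima is at most $2N\|f\|^2-\Gamma$. By the Cauchy–Schwarz inequality,
$$f^TGf\le\big\{\Gamma(2N\|f\|^2-\Gamma)\big\}^{1/2}\le(1-\phi^2/2)N\|f\|^2.$$

By the choice of the median, the positive and negative parts of $f^*$ each have at most $N/2$ nonzero entries. Thus
$$f^{*T}Gf^*\le\|f^*_+\|_1^2+\|f^*_-\|_1^2\le N\|f^*\|^2/2.$$

By (P2), a false label has fewer than $D$ true neighbors, while all degrees are at most $N$. Hence $2|f^{*T}Gf|\le\sqrt{DN}\,\|h_{\rm c}\|^2$. Substituting these three bounds into (A.8) and using (A.6) yields
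$$\|h_{\rm c}\|\le(2/\phi)\|Rh\|.\tag{A.9}$$

*Step 4. Bounding $\|h_{\rm o}\|$.* Let $\mathcal J$ be the set of check blocks with $\|h_j\|_0\le2k'/N$, so that $|\mathcal J|\ge N/2$. By (P1), two distinct labels of a check block have the same image under $\pi_z$ for fewer than $2^d$ output blocks $z$. For $j\in\mathcal J$, it follows from (A.6) that
$$\sum_z\|\pi_zh_j\|^2\le N\|h_j\|^2+2^d\|h_j\|_1^2\le3N\|h_j\|^2.$$
For an output block $z$, the comparison with leaders in Step 1 gives
$$\sum_{j\in\mathcal J}\|\pi_jh_z\|^2\ge\sum_{j\in\mathcal J}\|\tilde\pi_jh_z\|^2-2\zeta\|h_z\|^2\ge(N/2-3\zeta)\|h_z\|^2\ge N\|h_z\|^2/4.$$
Apply the triangle inequality to the rows of $R$ indexed by the pairs $\{z,j\}$ with $j\in\mathcal J$. This gives $\|h_{\rm o}\|/2\le\|Rh\|+\sqrt3\|h_{\rm c}\|$. Together with (A.9),
$$\|h\|\le(11/\phi)\|Rh\|\le m^5\|Rh\|.\qquad∎$$
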